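# Exact Approximation Thresholds for Text Classification Rule Induction on Documents of Bounded Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies problem MAX-F, which asks for a classifier of the form "accept a document if it contains some positive term and no negative term" with maximum F-measure on the training set. We determine its approximability when each document contains at most $L$ vocabulary terms, for every fixed $L$. A rounding algorithm attains an explicit function of the optimum, governed by the number $L^2-L+1$. Under the Unique Games Conjecture, whose proof has recently been announced, this function is optimal at every point, even for learners that may output any linear classifier. For instance, with $L=2$, a positive constant $F_1$ can be guaranteed precisely when the optimum is promised to be at least a constant above $4/5$. The method extends to nested exceptions. Without Unique Games, we show that the best worst-case ratio on $N$ documents is $N^{2/5}$ for $L=2$ and $N^{1/2}$ for $L\ge3$, up to factors $N^{\varepsilon}$, unless P = NP.

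## 1 Introduction

Rule induction for text classification is the search for a readable condition on the terms of a document that predicts whether the document belongs to a category.

Pietramala, Policicchio, Rullo and Sidhu [11] consider classifiers $\mathcal H_c(Pos,Neg)$ of the form

$$c\leftarrow (d\cap Pos\neq\emptyset)\wedge(d\cap Neg=\emptyset),$$

where $c$ is a category, $d$ is a document, and $Pos$ and $Neg$ are sets of terms. They call MAX-F the problem of choosing the two sets so as to maximize the F-measure on the training set. It has been attacked by a greedy method [15] and by the genetic algorithm Olex-GA [11].

The hardness argument in [11] goes through the case in which no two terms share a document. That case is in fact easy (Section 2), which raises a question: *how does the attainable F-measure depend on the number $L$ of vocabulary terms that may occur in one document?*

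In this paper we answer the question in two ways. First, we express the best polynomial-time guarantee as a function of the optimum. The function is positive above a threshold and zero below it, and its optimality rests on the hardness of Unique Games. Second, assuming only P ≠ NP, we find the exponent of the best approximation ratio when nothing is known about the optimum. All results concern worst-case training sets.

After stating the results (Section 2), we describe the rounding algorithm (Section 3) and prove it optimal (Section 4). We then treat the worst-case ratio (Section 5), discuss earlier work (Section 6) and conclude.

## 2 Basic Definitions and Problem Statement

Throughout, the following are given:

1. a finite *vocabulary* $V$;
2. a *training set* of $N$ documents, of which $P\geq1$ are *positive* (they belong to $c$) and the others are *negative*;
3. a fixed rational parameter $\alpha\in(0,1)$.

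A document is represented by the set of vocabulary terms occurring in it, and its *length* is the size of this set. As in [11], different documents may have the same representation.

Suppose a classifier has $a$ true positives, $b$ false positives and $e=P-a$ false negatives. Its F-measure is

$$F=\frac{a}{(1-\alpha)P+\alpha(a+b)} .$$

The usual $F_1$ is the case $\alpha=1/2$. We may assume $Pos\cap Neg=\emptyset$, and we allow $Pos=\emptyset$, which gives $F=0$.

PROBLEM MAX-F($L$). Given a training set whose documents have length at most $L$, find $\mathcal H_c(Pos,Neg)$ with maximum F-measure. We denote the maximum by $F^*$.

For $\varphi\in[0,1]$, put

$$g(\varphi)=\frac{1-\varphi}{1-\alpha\varphi},\qquad \beta(\varphi)=\frac{\alpha\varphi}{1-\alpha\varphi}.$$

The function $\beta$ is increasing. The function $g$ is decreasing, and $g(g(\varphi))=\varphi$. Clearing denominators gives

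$$F\ge\varphi\iff e+\beta(\varphi)\,b\le g(\varphi)P. \tag{1}$$

Also $F\le g(e/P)$, with equality when $b=0$.

We use two wider languages.

- An *$r$-level classifier* gives each term a level $\ell(t)\in\{0,\dots,r\}$. The level of a document is the largest level of its terms (0 if it has none), and the document is accepted when this level is odd. Thus each level lists exceptions to the one below, as in a decision list [14]. The case $r=2$ is exactly $\mathcal H_c(Pos,Neg)$, with $Pos$ at level 1 and $Neg$ at level 2.
- A *linear classifier* accepts $d$ when $\sum_{t\in d}\lambda_t\ge\lambda_0$, for given real numbers $\lambda_t,\lambda_0$. Linear SVMs and Naive Bayes over term occurrences are examples.

On documents of length at most $L$, every $r$-level classifier is linear: give weight $-(-L)^i$ to level $i\geq1$, give weight 0 to level 0, and take $\lambda_0=1$.

Finally, define

$$\rho_r=1+(L-1)+\dots+(L-1)^r,\qquad \Phi_r(\varphi)=g\big(\min\{1,\ \rho_r\,g(\varphi)\}\big).$$

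In particular, $\rho_2=L^2-L+1$. We write (UG) for the statement conjectured by Khot [5], recalled in Section 4.1. A proof of it is given in the recent preprint [10]. We mark the results that depend on it.

**Theorem 1.** Fix $L\ge1$.

(a) A polynomial-time algorithm for MAX-F($L$) returns a classifier with $F\ge\Phi_2(F^*)$.

(b) Assume (UG), and let $L\ge2$, $\varphi\in(0,1)$ and $\varepsilon>0$. It is NP-hard to distinguish instances with $F^*\ge\varphi$ from instances on which every linear classifier has $F\le\Phi_2(\varphi)+\varepsilon$.

The value $\Phi_2(\varphi)$ is positive exactly when $\varphi$ exceeds the threshold

$$g(1/\rho_2)=\frac{L^2-L}{L^2-L+1-\alpha}.$$

**Table 1.** The guarantee of Theorem 1 for $\alpha=1/2$

| $L$ | $\rho_2$ | threshold | $\Phi_2(0.95)$ | $\Phi_2(0.99)$ |
|---|---|---|---|---|
| 1 | 1 | 0 | 0.950 | 0.990 |
| 2 | 3 | 4/5 | 0.833 | 0.969 |
| 3 | 7 | 12/13 | 0.500 | 0.926 |
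| 4 | 13 | 24/25 | 0 | 0.852 |

**Theorem 2.** Fix $L\ge2$ and $r\ge1$, and consider documents of length at most $L$.

(a) One can find in polynomial time an $r$-level classifier whose number of errors is at most $\rho_r$ times the minimum over $r$-level classifiers.

(b) Assuming (UG), achieving the factor $\rho_r-\varepsilon$ is NP-hard for every $\varepsilon>0$, even if any linear classifier may be output.

(c) For even $r$, Theorem 1 holds for $r$-level classifiers, with $\Phi_r$ in place of $\Phi_2$.

We say that an algorithm has *ratio* $Q$ if it always achieves $F\ge F^*/Q$.

**Theorem 3.** Let $\varepsilon>0$.

(a) MAX-F(2) has a polynomial-time algorithm with ratio $O(N^{2/5})$, and achieving ratio $N^{2/5-\varepsilon}$ is NP-hard.

(b) For $L\ge3$, the same holds for MAX-F($L$) with $1/2$ in place of $2/5$.

For $L=1$ the function $\Phi_2$ is the identity, so Theorem 1(a) solves MAX-F exactly. This is the case that the proof of Proposition 1 in [11] identifies with Knapsack. The values and costs there are document counts, bounded by the input size, so that argument does not establish hardness. The proposition itself is true, by Theorem 3.

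## 3 A Rounding Algorithm for MAX-F

### 3.1 Linear Relaxation

Call a level *wrong* for $d$ if it is even and $d$ is positive, or if it is odd and $d$ is negative. We use variables $x_{t,i}\in[0,1]$ for $t\in V$ and $1\le i\le r$, and $z_d\ge0$ for each document. We set $x_{t,r+1}=0$. For integers $e_0,b_0$, the system $LP(e_0,b_0)$ is

$$z_d\ge x_{t,i}-\sum_{t'\in d\setminus\{t\}}x_{t',i+1}\qquad(t\in d,\ \ i\ge1\text{ wrong for }d), \tag{2}$$

$$z_d\ge1-\sum_{t\in d}x_{t,1}\qquad(d\text{ positive}), \tag{3}$$

$$\sum_{d\text{ positive}}z_d\le e_0,\qquad\sum_{d\text{ negative}}z_d\le b_0. \tag{4}$$

**Proposition 1.** If an $r$-level classifier has $e_0$ false negatives and $b_0$ false positives, then $LP(e_0,b_0)$ is feasible.

*Proof.* Let $x_{t,i}$ indicate that $\ell(t)\in\{i,i+2,i+4,\dots\}$, and let $z_d$ indicate that $d$ is misclassified. Only correctly classified documents $d$ need checking.

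Suppose $x_{t,i}=1$, with $t\in d$ and $i$ wrong for $d$. A term $t'$ of highest level in $d$ has the other parity, so $t'\ne t$ and $\ell(t')>\ell(t)$. Hence $x_{t',i+1}=1$, which gives (2). If $d$ is positive, it contains a term of odd level, which gives (3). ∎

### 3.2 Rounding

Let $K_1=L$ and $K_{i+1}=(L-1)K_i$. Given a feasible point and $\theta\in(0,1]$, let $\ell_\theta(t)$ be the largest $i$ with $K_ix_{t,i}\ge\theta$, or 0 if there is none.

**Proposition 2.** For $\theta$ uniform in $(0,1]$, the classifier $\ell_\theta$ satisfies $\mathbb E\,e\le Ae_0$ and $\mathbb E\,b\le Bb_0$. Here $(A,B)=(\rho_r,\rho_{r-1})$ for even $r$, and $(A,B)=(\rho_{r-1},\rho_r)$ for odd $r$.

*Proof.* Fix $d$ and put $m_i=K_i\max_{t\in d}x_{t,i}$, an empty maximum being 0. If $d$ gets level $i\ge1$, then $m_{i+1}<\theta\le m_i$. When $i$ is wrong for $d$, constraint (2) gives

$$\max_{t\in d}x_{t,i}\le z_d+(L-1)\max_{t\in d}x_{t,i+1}.$$

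Multiplying by $K_i$ gives $m_i-m_{i+1}\le K_iz_d$. So $d$ gets the wrong level $i$ with probability at most $K_iz_d$.

If $d$ is positive and gets level 0, then $\theta>m_1\ge\sum_{t\in d}x_{t,1}\ge1-z_d$. This has probability at most $z_d$.

By (4), the claim holds with $A=1+K_2+K_4+\cdots$ and $B=K_1+K_3+\cdots$, the indices being at most $r$. Since $K_i=(L-1)^{i-1}+(L-1)^i$, these are the stated values. ∎

### 3.3 The Algorithm

The method is shown in Figure 1. Every $\ell_\theta$ coincides with one of the classifiers tried there, and the running time is polynomial.

> **Input:** a training set; the numbers $L$ and $r$.
>
> - **For** each $e_0,b_0\in\{0,\dots,N\}$ with $LP(e_0,b_0)$ feasible:
>   - compute a feasible point;
>   - evaluate $\ell_\theta$ for $\theta=1$ and for each $\theta=K_ix_{t,i}$ lying in $(0,1]$.
> - **Return** the best classifier found, by F-measure or by number of errors.

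**Fig. 1.** The rounding algorithm

*Proof of the algorithmic parts of Theorems 1 and 2.* Let an optimal classifier have errors $e^*,b^*$, and round a solution of $LP(e^*,b^*)$. Then $\mathbb E(e+b)\le\rho_r(e^*+b^*)$, which proves Theorem 2(a).

For the F-measure, let $\psi=\Phi_r(F^*)\le F^*$. We may assume $\psi>0$, so that $g(\psi)=\rho_rg(F^*)$. By (1),

$$\mathbb E\,[e+\beta(\psi)b]\le\rho_r\big(e^*+\beta(F^*)b^*\big)\le\rho_r\,g(F^*)P=g(\psi)P.$$

By (1) again, some $\theta$ gives $F\ge\psi$. ∎

Without negative terms ($r=1$), Proposition 2 gives $\mathbb E\,a\ge P-e^*$ and $\mathbb E\,b\le Lb^*$, and hence ratio $L$. The positive threshold in Theorem 1 is therefore due to negation.

## 4 Optimality of the Algorithm

In this section $L\ge2$, $\Omega=\{0,\dots,r\}$ and $\rho=\rho_r$.

### 4.1 Tools

A *unique game* consists of a bipartite multigraph $(U,W,E)$, a label set $[R]$, and a permutation $\pi_f$ of $[R]$ for each edge $f$. A labeling $\sigma$ satisfies $f=(u,w)$ if $\pi_f(\sigma(u))=\sigma(w)$. The *value* of the game is the largest fraction of edges satisfied by a labeling.

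**(UG)** [5, 10]. For every $\gamma\in(0,1/2)$ there is $R$ such that it is NP-hard to distinguish games of value at least $1-\gamma$ from games of value at most $\gamma$.

The constant $R$ may be taken as large as we wish, by adding to the labels a coordinate that all permutations leave unchanged.

For a function $h$ on a product probability space, $\mathrm{Inf}_i(h)$ is the expected variance of $h$ in coordinate $i$ when the other coordinates are fixed. It is convex in $h$. The following is a special case of Mossel's theorem [9, Theorem 1.14].

**Fact.** Let $\kappa$ be a distribution on $\Omega^L$ with all marginals equal to $\mu$. Suppose that, for every split of the $L$ positions into two nonempty parts, a function of one part that almost surely equals a function of the other is almost surely constant. (Equivalently, the two parts have maximal correlation below 1.) Then for every $\omega>0$ there are $\tau,\Gamma_0>0$, independent of $R$, with the following property. If $h:\Omega^R\to[0,1]$ has mean at least $\omega$ and all influences at most $\tau$ under $\mu^R$, then

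$$\mathbb E_{(y_1,\dots,y_L)\sim\kappa^R}\prod_{j=1}^L h(y_j)\ge\Gamma_0 .$$

### 4.2 Two Distributions with the Same Marginals

Call *major* the class predicted by level $r$, and call the other class *minor*. For even $r$, the major class is the negative one. Put

$$\mu(i)=(L-1)^{r-i}/\rho\qquad(i\in\Omega).$$

Any partition of $\Omega$ into singletons and pairs of consecutive levels defines a distribution on $\Omega^L$. Pick a block with probability equal to its $\mu$-mass, and then proceed as follows:

- for a singleton $\{i\}$, output $(i,\dots,i)$;
- for a pair $\{i,i-1\}$, put $i$ in one uniformly chosen position and $i-1$ in all the others.

Since $\mu(i-1)=(L-1)\mu(i)$, every position has marginal $\mu$. We use two partitions, each ending with the singleton $\{0\}$ if 0 is left over:

$$\kappa:\ \{r,r-1\},\{r-2,r-3\},\dots\qquad\qquad\nu:\ \{r\},\{r-1,r-2\},\dots$$

Under $\kappa$, the largest entry always predicts the major class. Under $\nu$, it predicts the minor class except on the block $\{r\}$, which has probability $1/\rho$.

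Fix a rational $\eta\in(0,1/2]$. *Noise* replaces each entry by $r$, independently with probability $\eta$. We write $\kappa',\nu',\mu'$ for the distributions after one round of noise, and $\kappa'',\nu'',\mu''$ after two. For $\chi:\Omega^R\to[0,1]$, let $T\chi(y)$ be the expectation of $\chi$ on a noisy copy of $y$.

**Proposition 3.**

(i) The largest entry predicts the major class with probability 1 under $\kappa''$, and with probability at most $1/\rho+2L\eta$ under $\nu''$.

(ii) The distribution $\kappa'$ satisfies the hypothesis of the Fact.

(iii) Under $(\mu')^R$, we have $\sum_i\mathrm{Inf}_i(T\chi)\le1/\eta$.

*Proof.* (i) Noise either leaves a tuple unchanged or makes its largest entry $r$. Two rounds change a tuple with probability at most $2L\eta$.

(ii) The support of $\kappa'$ is closed under replacing entries by $r$. So if $G_1(y_I)=G_2(y_{I^c})$ on the support, then $G_1(y_I)=G_2(r,\dots,r)$ there.

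(iii) On one coordinate, $T\chi=(1-\eta)\chi+\eta\chi(r)$. This maps $L^2(\mu'')$ to $L^2(\mu')$ and preserves constants and means. Since $\mu''\ge(1-\eta)\mu'$ pointwise,

$$\mathrm{Var}_{\mu'}(T\chi)=(1-\eta)^2\,\mathrm{Var}_{\mu'}(\chi)\le(1-\eta)\,\mathrm{Var}_{\mu''}(\chi).$$

By the singular value decomposition, $T$ is diagonal with respect to orthonormal bases of the two spaces, each containing the constant 1. Its squared singular values on the nonconstant vectors are at most $1-\eta$.

Pass to the product bases. A basis function with $n$ nonconstant factors has its squared coefficient multiplied by at most $(1-\eta)^n$, and it is counted in $n$ influences. The total influence is therefore at most $\max_n n(1-\eta)^n\cdot\mathbb E\chi^2\le1/\eta$. ∎

### 4.3 The Reduction

**Proposition 4.** Assume (UG). For every $\delta\in(0,1)$ there is $\Gamma>0$ such that, for every $\zeta>0$, the following problem is NP-hard. Given multisets $X_{\rm maj}$ and $X_{\rm min}$ of major and minor documents, each consisting of $M$ documents of length exactly $L$, distinguish between:

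- YES: some $r$-level classifier errs on at most $\zeta M$ documents of $X_{\rm maj}$ and on at most $(1/\rho+\delta)M$ documents of $X_{\rm min}$.
- NO: every linear classifier errs on more than $\Gamma M$ documents of $X_{\rm maj}$ or on at least $(1-\delta)M$ documents of $X_{\rm min}$.

*Proof.* We may take $\delta$ rational. Put $\eta=\delta/(8L)$ and $\omega=\delta/(4L)$. Take $\tau,\Gamma_0$ from the Fact applied to $\kappa'$, and set $\Gamma=\omega\Gamma_0/4$. Given $\zeta$, set

$$\xi=\tfrac12\min\{\delta,\zeta,\Gamma\},\qquad\gamma=\min\Big\{\frac{\delta}{4L},\ \frac{\zeta}{2L},\ \frac{\omega\eta\tau^2}{8}\Big\}.$$

We reduce from (UG) with this $\gamma$.

*Construction.* The vocabulary is $W\times\Omega^R$. For $y\in\Omega^R$ and an edge $f$, define $y^f$ by $y^f(\pi_f(i))=y(i)$. A random major tuple of terms is drawn as follows.

1. Pick $u\in U$ with probability proportional to its degree, and pick $L$ independent uniform edges $f_j=(u,w_j)$ at $u$.
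2. Independently for each $i\in[R]$, draw $(y_1(i),\dots,y_L(i))$ from $\kappa''$.
3. Output the terms $t_j=(w_j,y_j^{f_j})$, for $j=1,\dots,L$.

A minor tuple is drawn in the same way from $\nu''$. Each $f_j$ is uniformly distributed in $E$.

Repeated terms are rare. Let $j\ne k$, and condition on everything except the second round of noise on $y_k$. The equality $t_j=t_k$ prescribes the outcome of that round. Each entry not already equal to $r$ takes a prescribed value with probability at most $1-\eta$. Hence

$$\Pr[t_j=t_k]\le\big(1-\eta(1-\mu'(r))\big)^R.$$

As $\mu'(r)<1$, we can choose $R$ so that some term repeats with probability at most $\xi/2$.

There are polynomially many tuples, and their probabilities are computable in polynomial time. Condition on distinct terms, and round the probabilities to multiples of $1/M$ for a polynomially large $M$. This yields $X_{\rm maj}$ and $X_{\rm min}$, whose uniform distributions are within total variation distance $\xi$ of the two tuple distributions.

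*Completeness.* Let $\sigma$ satisfy at least a $1-\gamma$ fraction of the edges, and put $\ell(w,y)=y(\sigma(w))$. With probability at least $1-L\gamma$, all the $f_j$ are satisfied. In that event the levels of $t_1,\dots,t_L$ are $y_1(\sigma(u)),\dots,y_L(\sigma(u))$, which form a sample from $\kappa''$ or $\nu''$.

By Proposition 3(i), the error rate on $X_{\rm maj}$ is at most $L\gamma+\xi\le\zeta$. On $X_{\rm min}$ it is at most $1/\rho+2L\eta+L\gamma+\xi\le1/\rho+\delta$.

*Soundness.* Let the game have value at most $\gamma$, and take a linear classifier that is correct on more than $\delta M$ minor documents. Say that $t$ votes positive if $\lambda_t\ge\lambda_0/L$, and negative otherwise. If all $L$ terms of a document vote alike, the classifier follows their vote.

Let $S$ be the set of terms voting for the minor class. Every correctly classified minor document meets $S$, and every major document contained in $S$ is misclassified.

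Let $\chi_w(y)$ indicate that $(w,y)\in S$, and put

$$h_w=T\chi_w,\qquad h_u(y)=\mathbb E_{f=(u,w)}\,h_w(y^f),$$

where $f$ is a uniform edge at $u$. Means and influences of these functions are taken under $(\mu')^R$.

A minor tuple meets $S$ with probability more than $\delta-\xi\ge\delta/2$. Its terms are identically distributed, so

$$\mathbb E_u\,\mathbb E\,h_u=\Pr[t_1\in S]>\delta/(2L)=2\omega.$$

Therefore $\mathbb E\,h_u\ge\omega$ with probability at least $\omega$ over $u$.

Call $u$ *influential* if $\mathrm{Inf}_i(h_u)>\tau$ for some $i$, and label it with such an $i$. Influences are convex and at most 1, so at least a $\tau/2$ fraction of the edges $f=(u,w)$ at $u$ have $\mathrm{Inf}_{\pi_f(i)}(h_w)\ge\tau/2$.

By Proposition 3(iii), each $h_w$ has at most $2/(\eta\tau)$ coordinates of influence at least $\tau/2$. Label $w$ with a random one of them, and fill in missing labels arbitrarily. The expected fraction of satisfied edges is at least $\Pr[u\text{ influential}]\cdot\eta\tau^2/4$. It is also at most $\gamma$, so $\Pr[u\text{ influential}]\le\omega/2$.

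Thus the Fact applies to $h_u$ with probability at least $\omega/2$. The edges and the second round of noise are independent across $j$, given $u$. So a major tuple satisfies

$$\Pr[t_1,\dots,t_L\in S]=\mathbb E_u\,\mathbb E_{(\kappa')^R}\prod_j h_u(y_j)\ge\omega\Gamma_0/2=2\Gamma .$$

The error rate on $X_{\rm maj}$ is at least $2\Gamma-\xi>\Gamma$. ∎

### 4.4 From Error Rates to the F-measure

*Proof of Theorem 2(b).* Take one copy of $X_{\rm min}$ and $\Lambda=\lceil1/\Gamma\rceil$ copies of $X_{\rm maj}$, with $\zeta=\delta/\Lambda$. In the YES case some $r$-level classifier makes at most $(1/\rho+2\delta)M$ errors. In the NO case every linear classifier makes at least $(1-\delta)M$. The quotient tends to $\rho$ as $\delta\to0$. ∎

*Proof of Theorem 1(b) and of the hardness in Theorem 2(c).* Let $r$ be even, so that the minor class is the positive one. Choose a positive rational $q$ slightly below $\min\{1,\rho g(\varphi)\}$, and then a small $\delta$, so that

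$$g\big(q(1-\delta)\big)\le\Phi_r(\varphi)+\varepsilon,\qquad q(1/\rho+\delta)<g(\varphi).$$

Take $\Gamma$ from Proposition 4 and an integer $\Lambda\ge1/(\alpha\Gamma\varepsilon)$. Then choose $\zeta>0$ with

$$q(1/\rho+\delta)+\beta(\varphi)\Lambda\zeta\le g(\varphi). \tag{5}$$

Let $P$ be $M$ times the denominator of $q$. The training set consists of:

- $qP$ positive documents, formed by copies of $X_{\rm min}$;
- $(1-q)P$ copies of one positive document made of new terms;
- $\Lambda P$ negative documents, formed by copies of $X_{\rm maj}$.

In the YES case, give the new terms level 1. Then (5) and (1) give $F\ge\varphi$.

In the NO case, every linear classifier falls under one of two alternatives. Either $b>\Gamma\Lambda P$, and then $F\le P/(\alpha b)\le\varepsilon$. Or $e\ge q(1-\delta)P$, and then $F\le g(e/P)\le\Phi_r(\varphi)+\varepsilon$. ∎

## 5 The Worst-Case Ratio

We now prove Theorem 3. With $\bar\alpha=\min\{\alpha,1-\alpha\}$, every classifier satisfies

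$$\frac{a}{P+b}\le F\le\frac{a}{\bar\alpha(P+b)}. \tag{6}$$

Let $\mathcal H_c(Pos^\circ,Neg^\circ)$ be optimal, with $a^*\geq 1$ true positives and $b^*$ false positives (if $a^*=0$, any output is optimal). An algorithm can try all values of $a^*$ and $b^*$.

For the lower bounds we use Zuckerman's theorem [16]. For every $\varepsilon\in(0,1/2)$, it is NP-hard to decide whether the independence number $k$ of an $m$-vertex graph satisfies $k\ge m^{1-\varepsilon}$ or $k\le m^{\varepsilon}$.

### 5.1 Two Terms: The Algorithm

**Proposition 5.** For MAX-F(2), one can find in polynomial time a classifier with $F\ge\bar\alpha F^*/(72N^{2/5})$.

*Proof. Stars.* A *star* with centre $u$ is a set of terms $S_u\ni u$ such that $\{u,v\}$ is a positive document for each other $v\in S_u$. Let $a_u$ and $b_u$ count the positive and negative documents accepted by $\mathcal H_c(\{u\},V\setminus S_u)$. These are the documents $\{u,v\}$ with $v\in S_u$, where $v=u$ is allowed.

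For each $u\in Pos^\circ$, take the largest star with centre $u$ that avoids $Neg^\circ$. Each document is counted at most twice, so this family of stars satisfies

$$\sum_u a_u\ge a^*,\qquad\sum_u b_u\le2b^*. \tag{7}$$

A family of stars with distinct centres satisfying (7) can be found by knapsack dynamic programming. First compute the best star for each centre and each budget on $b_u$, and then distribute the budget among the centres, which may also be left unused. All the numbers involved are at most $2N$. Discard the stars with $a_u=0$, so that $|S_u|\le a_u+1\le2a_u$.

Let $p$ be the power of $1/2$ with $N^{-1/5}/2<p\le N^{-1/5}$. If some star has $a_u\ge p^2a^*$, it alone has $F\ge p^2a^*/(P+2b^*)$, which suffices by (6). We may therefore assume $|S_u|\le2p^2P$ for every centre $u$.

*Sampling.* Toss two coins of bias $p$ for each term. The first decides whether the term is *open* and the second whether it is *drawn*. Let $Pos$ consist of the drawn centres $u$ for which $S_u$ contains an open term. Let $Neg$ consist of the terms that are neither open nor in $Pos$.

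At least $a^*/2$ positive documents are counted in some $a_u$. Such a document $\{u,v\}$ is accepted whenever $u$ is drawn and $v$ is open. So $\mathbb E\,a\ge p^2a^*/2$.

At most $2b^*$ negative documents are counted in some $b_u$. Any other negative document is accepted only if it has the form $\{u,v\}$ with $u\in Pos$, $v\notin S_u$, and $v$ open or drawn. This requires three distinct coins to succeed: one drawing $u$, one opening a member of $S_u$, and one of the coins of $v$. There are two choices of $u$ and two choices of the last coin, so the probability is at most

$$2\cdot2\cdot2p^2P\cdot p^3\le8P/N .$$

Hence $\mathbb E\,b\le2b^*+8P$. By (6), some outcome has

$$F\ge\frac{a}{P+b}\ge\frac{\mathbb E\,a}{P+\mathbb E\,b}\ge\frac{p^2a^*}{18(P+b^*)}\ge\frac{\bar\alpha F^*}{72N^{2/5}} .$$

The argument uses only 3-wise independence of the coins. It therefore suffices to search a standard sample space of polynomial size. ∎

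### 5.2 Two Terms: The Lower Bound

**Proposition 6.** Achieving ratio $N^{2/5-\varepsilon}$ for MAX-F(2) is NP-hard.

*Proof.* Given a graph on $m$ vertices, take as terms its vertices $x$ and all ordered pairs $(x,y)$ of vertices. The positive documents are the sets $\{x,(x,y)\}$, so $P=m^2$. The negative documents are:

- $m^3$ copies of $\{x\}$, for every $x$;
- $m^2$ copies of $\{(x,y),x'\}$, whenever $xx'$ is an edge;
- $m^2$ copies of $\{(x,y),(x,y')\}$, whenever $yy'$ is an edge.

Thus $N\le4m^5$.

Given a maximum independent set $I$, let $Pos=I\times I$, and let $Neg$ contain all terms outside $I\cup Pos$. This accepts $k^2$ positive documents and no negative one, so $F^*\ge k^2/m^2$.

Conversely, take any classifier and consider the pairs $(x,y)$ whose positive document it accepts. At most $b/m^2$ of them have $x\in Pos$, since each such $x$ costs $m^3$ false positives. At most $2b/m^2$ of them occur as a term in an accepted negative document.

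Each remaining pair has $(x,y)\in Pos$ and $x\notin Neg$, and it occurs in no accepted negative document. By the second kind of negative document, the first coordinates of these pairs form an independent set. By the third kind, so do the second coordinates for each fixed $x$. There are thus at most $k^2$ remaining pairs.

Hence $a\le k^2+3b/m^2$, and (6) gives

$$\frac{k^2}{m^2}\le F^*\le\frac{k^2+3}{\bar\alpha m^2}.$$

In Zuckerman's two cases, $F^*$ differs by a factor of at least $\bar\alpha m^{2-4\varepsilon}/4$. For large $m$ this exceeds $(4m^5)^{2/5-\varepsilon}$. ∎

### 5.3 Three or More Terms

*Proof of Theorem 3(b). Upper bound.* The classifier $\mathcal H_c(V,\emptyset)$ has $F\ge a^*/N\geq a^*F^*/N$. Now take a positive document $d$ accepted by the optimum and a term $t\in d\cap Pos^\circ$. The classifier $\mathcal H_c(\{t\},V\setminus d)$ accepts $d$, and it accepts only documents that the optimum accepts. So it has $F\ge F^*/a^*$. Trying $\mathcal H_c(V,\emptyset)$ and all pairs $(d,t)$ gives ratio $\sqrt N$.

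*Lower bound.* The terms are the vertices of the graph. Every triple of vertices gives one positive document, and every triple containing an edge also gives $m^3$ negative documents. Thus $N\le m^6$. Taking a maximum independent set as $Pos$ and its complement as $Neg$ shows $F^*\ge\binom k3/\binom m3$.

Take any classifier and let $Y=V\setminus Neg$. If $|Y|\le k+1$, then $a\le(k+1)^3$. Otherwise, fix $u\in Pos$. Any $k+1$ vertices span an edge, so by averaging at least a $1/k^2$ fraction of the pairs in $Y\setminus\{u\}$ are edges. Summing over $u$ counts each accepted triple at most three times, so $b\ge m^3a/(3k^2)$.

In both cases (6) gives $F=O(k^3/m^3)$. The gap is at least a constant times $m^{3-6\varepsilon}\geq N^{1/2-\varepsilon}$, and $\varepsilon$ is arbitrary. ∎

## 6 Relation to Other Work

The methods of [11, 15] come without approximation guarantees. For classifiers without negation, Bai et al. [1] treat the F-measure as a ratio of submodular functions. Kolaitis, Popa and Qian [7] relate error minimization for such classifiers to red-blue covering problems, obtaining square-root upper bounds and subpolynomial lower bounds. Both approaches use the fact that the accepted set grows with the selection, which fails for negative terms.

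Feldman et al. [4] show that conjunctions are hard to learn agnostically even by halfspaces, with no fixed bound on the length of examples. Ten Cate [3] classifies error minimization for classes closed under composition, also with unrestricted examples. Theorems 1 and 2 locate the exact point at which hardness begins for each fixed length. For $r=1$, the factor $L$ is essentially the known threshold for hypergraph vertex cover [6].

Raghavendra [13] and Kumar et al. [8] show that, under (UG), the thresholds of broad families of constraint problems equal the integrality gaps of suitable relaxations. These theorems do not evaluate the gap for a given problem. Section 4 follows their method, and we take from [8] the use of one-sided noise together with Mossel's theorem. What is new here is the pair of distributions in Section 4.2, the rounding that matches it exactly, and the resulting closed forms, which hold against all linear classifiers.

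Rounding at geometrically spaced thresholds is familiar from Horn satisfiability [17], and the linearization (1) is standard [12]. Reductions from independent set to one-sided learning appear in [2]. Proposition 6 is an economical encoding of the lexicographic square of a graph. We know of no earlier occurrence of the exponent $2/5$ for this problem.

## 7 Conclusions

We have determined the approximability of MAX-F for every fixed document length $L$. The loss $g(F)$ can be kept within a factor $L^2-L+1$ of its optimum. Under (UG) and P ≠ NP, no polynomial-time learner of linear classifiers has a better constant guarantee at any value of the optimum. Unless P = NP, the exponent of the best worst-case ratio is $0$, $2/5$ and $1/2$ for $L=1$, $L=2$ and $L\ge3$, respectively.

These bounds concern worst-case training sets and do not conflict with the good results of Olex-GA on real corpora. For an odd number of levels we have found the optimal factor for the number of errors, under (UG), but the full F-measure curve remains open.
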